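# When a Perfect Reward Check Hurts: The Traps of Reward Profiling

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward profiling keeps a policy gradient update only if $E$ evaluation rollouts indicate that it improves the return. Its rationale treats exact evaluation as the ideal case. For tabular softmax REINFORCE in generic discounted MDPs, we show that exact evaluation is the only case in which global convergence can fail. With $E=\infty$, the iterates converge to a deterministic policy, and an explicit advantage inequality determines which suboptimal policies capture them. This gives a critical step size, and failure occurs *below* it. With any finite $E$ and any constant step size, the iterates converge almost surely to the optimal policy. Escaping a trap with noisy returns, however, takes $\Theta(\sqrt E)$ iterations, so better evaluation costs iterations as well as samples. Exact evaluation can also forfeit almost all the reward from a uniform initialization. On a three-armed bandit it stalls for a time doubly exponential in the inverse step size, whatever baseline is used.

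## 1 Introduction

Policy gradient (PG) updates are noisy, and many of them lower the return. Ahmed et al. (2025) propose a simple remedy, *Lookback*: evaluate the old and new policies on $E$ rollouts each and keep the winner. Their analysis takes $E$ large to make the comparison reliable. Yet their experiments find that a large $E$ slows learning, which that analysis does not predict. This leads us to ask:

> *Where does reward profiling go when its comparisons are perfect, and what changes when they are not?*

Consider three arms with rewards $(1,\,0.9,\,0.1)$ and the policy $(0.01,\,0.98,\,0.01)$. Suppose the best arm is drawn and REINFORCE proposes a step of size $0.1$. The step raises the first logit and lowers the second, which also makes the third arm more likely. The return drops from $0.8930$ to $0.8924$, so a perfect check rejects the update. It accepts only updates of the second arm, and those recreate the same situation. The best arm is drawn infinitely often and never reinforced.

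We develop this observation into the following results.

**Limits under exact evaluation (§4–5).** We identify the policies to which exact Lookback can converge and obtain the step-size threshold for global convergence.

**Severity of the failure (§5).** Neither a uniform initialization nor a baseline protects against it.

**The role of the evaluation budget (§6).** Every finite budget restores global convergence, and we determine the exact order in $E$ of the escape time from a trap.

## 2 Related Work

Two lines of work are relevant: (*i*) the dynamics of softmax PG, and (*ii*) optimization with acceptance tests.

(*i*) **Softmax dynamics.** Exact softmax PG converges globally (Agarwal et al. 2021; Mei et al. 2020). So does REINFORCE with any constant step size, in bandits (Mei et al. 2024) and finite-horizon MDPs (Robertson et al. 2025). These results use unbiased updates, a property that an acceptance test destroys. Stochastic natural PG can fail by ceasing to explore (Chung et al. 2021; Mei et al. 2021), whereas in our traps every action is drawn infinitely often.

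The closest antecedent is the "bad region" near a suboptimal vertex, found by Mei et al. (2020), whose reward vector we used above, and studied further by Mei and Osband (2026). For three arms and vanishing steps, our trap inequality says that the diagonal lies in that region. Ordinary PG eventually leaves the region. We show that an exact check can make the stay permanent.

(*ii*) **Acceptance tests.** Certified improvement has a long history in RL (Kakade and Langford 2002; Thomas et al. 2015; Papini et al. 2022). Keeping the best of several candidates also underlies the three-points method of Bergou et al. (2020). In evolutionary computation, evaluation noise is known to help on deceptive or multimodal landscapes (Qian et al. 2018; Sudholt 2021). Our objective has no suboptimal local maxima: the traps come from the interaction between the test and the proposals.

## 3 Preliminaries

We consider a finite MDP with discount $\gamma\in[0,1)$, initial distribution $\rho$, at most $K$ actions per state, and possibly random rewards in $[0,R_{\max}]$. Let $B=R_{\max}/(1-\gamma)$. We write $V^\pi$, $Q^\pi$, $A^\pi=Q^\pi-V^\pi$ and $J(\pi)=\mathbb E_{s\sim\rho}V^\pi(s)$ as usual, and $d^\pi$ for the discounted state distribution. The performance difference lemma (Kakade and Langford 2002) states that, for every $\rho$,

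$$J(\pi')-J(\pi)=\frac1{1-\gamma}\sum_s d^{\pi'}(s)\sum_b\pi'(b|s)A^\pi(s,b).\tag{1}$$

Policies are tabular softmax, $\pi_\theta(a|s)\propto e^{\theta(s,a)}$. We use the gradient estimator from Appendix A.6 of Ahmed et al. (2025), absorbing $1/(1-\gamma)$ into the constant step size $\eta$. Draw $s\sim d^\pi$ and $a\sim\pi(\cdot|s)$, and propose the *$a$-update*

$$\theta'(s,\cdot)=\theta(s,\cdot)+x\,\bigl(e_a-\pi(\cdot|s)\bigr),\qquad x=\eta Y.\tag{2}$$

Here $Y\in[0,B]$ is any conditionally unbiased estimate of $Q^\pi(s,a)$. Examples are a sampled discounted return and the *exact critic* $Y=Q^\pi(s,a)$.

Lookback accepts $\theta'$ if $\hat J(\pi')\ge\hat J(\pi)$, where each estimate averages $E$ fresh, independent rollouts. A rollout stops with probability $1-\gamma$ after each step and reports its total reward, so it is finite and unbiased. We write $E=\infty$ for the test $J(\pi')\ge J(\pi)$.

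States with a single action, such as terminal states, are allowed and are ignored in all conditions below.

**Assumption 1 (Generic MDP).** We have $\rho(s)>0$ and $Q^\pi(s,a)\ge Q_{\min}>0$ for all $\pi,s,a$. Moreover, $A^\mu(s,a)\ne0$ for every deterministic policy $\mu$ and every $a\ne\mu(s)$.

For $\rho>0$ this holds for almost every table of mean rewards. It makes the optimal policy $\pi^*$ unique, and we assume it throughout.

## 4 The Traps of Reward Profiling

For a proposal (2), let $D=\sum_b\pi'(b|s)A^\pi(s,b)$. By (1), $J(\pi')-J(\pi)$ equals $D$ times a factor in $[\rho(s),1/(1-\gamma)]$. An exact check therefore accepts precisely when $D\ge0$.

Fix a deterministic policy $\mu$. At a state $s$, write

$$j=\mu(s),\qquad \pi_b=\pi(b|s),\qquad A_b=A^\mu(s,b),\qquad u=1-\pi_j,\qquad q_b=\pi_b/u\ \ (b\ne j).$$

We call each $b\ne j$ an *alternative*. It is *better* if $A_b>0$ and *worse* otherwise. Let $W_\delta(\mu)$ be the set of parameters with $u<\delta$ at every state. Let $U_\delta(\mu)\subset W_\delta(\mu)$ be the open subset where, in addition, the alternatives' logits at each state differ by less than $\delta$. Put

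$$M(q)=\sum_{b\ne j}q_bA_b,\qquad \Phi(a,x,q)=M(q)+e^xq_aA_a.$$

**Lemma 1 (Gain near a vertex).** On $W_\delta(\mu)$, uniformly for $x$ in a bounded interval,

$$D=\begin{cases}u\,(e^x-1)\,\bigl[\Phi(a,x,q)+O(\delta)\bigr],&a\ne j,\\[2pt]-x\,u^2\,\bigl[\sum_{b\ne j}q_b(1+q_b)A_b+O(\delta)\bigr],&a=j.\end{cases}$$

Repeated $j$-updates make $q$ uniform. This suggests the quantity

$$\Gamma_\mu(s,a,x)=\sum_bA^\mu(s,b)+e^xA^\mu(s,a).$$

**Definition (Trap).** A suboptimal deterministic policy $\mu$ is a *trap* if $\Gamma_\mu(s,a,\eta y)<0$ for every better pair $(s,a)$. Here $y=Q^\mu(s,a)$ for the exact critic, and $y=B$ for other estimators.

For small $\eta$, a trap only has to beat the average action at each state, with the best action counted twice.

## 5 Convergence Analysis

We first note that some proposal makes progress, however long the step.

**Lemma 2 (Progress).** Let $g_b=\pi(b|s)A^\pi(s,b)$, and let $a$ maximize $g_b$. For every $x\ge0$, the $a$-update has $D\ge xe^{-x}g_a^2/B$.

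**Theorem 1 (Exact evaluation).** Let $E=\infty$ and $\eta>0$.

1. From every $\theta_0$, almost surely, $\pi_t$ converges to a deterministic policy $\mu$ with $\Gamma_\mu(s,a,\eta Q^\mu(s,a))\le0$ for all better pairs.
2. If $\mu$ is a trap and $\delta$ is small enough, then $\pi_t\to\mu$ almost surely from every $\theta_0\in U_\delta(\mu)$.

For the exact critic, the two conditions differ only in the case of equality. Solving them for $\eta$ gives a threshold. Write $\ln^+z=\ln\max(z,1)$.

**Corollary 1 (Critical step size).** Let $E=\infty$ and

$$\eta_{\rm crit}=\max_{\mu\ne\pi^*}\ \min_{(s,a)\text{ better}}\ \frac1{Q^\mu(s,a)}\ln^+\!\left(\frac{-\sum_bA^\mu(s,b)}{A^\mu(s,a)}\right).$$

If $\eta>\eta_{\rm crit}$, Lookback improves monotonically and converges to $\pi^*$ almost surely from every initialization. If $\eta<\eta_{\rm crit}$ and the critic is exact, it converges almost surely to a suboptimal policy from a nonempty open set of initializations.

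With two actions per state, $\eta_{\rm crit}=0$. In the example of §1, $\eta_{\rm crit}=\ln7$.

**Remark 1.** Ahmed et al. offer two variants against stalling. *Mix-up* is Lookback with step $\lambda\eta$, $0<\lambda\le1$, so it can only enlarge the set of traps. *Three-Points* keeps the best of the old point, the short step and the full step. The proof of Theorem 1(2) applies to it too, since on $U_\delta(\mu)$ the gains of the two steps have the same sign.

The failure does not require an adversarial initialization.

**Theorem 2 (Uniform initialization).** For every $\epsilon\in(0,1/10]$ there is an MDP satisfying Assumption 1, with two nonterminal states and $J(\pi^*)\ge1/2$, with the following property. For $E=\infty$, $\theta_0=0$ and every $\eta\in(0,1]$, using the exact critic or sampled discounted returns,

$$\mathbb P\bigl(J(\pi_t)\le5\epsilon\text{ for all }t\bigr)\ge1-\epsilon.$$

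**Baseline case.** A baseline allows negative steps, which can suppress worse actions. This does not remove the difficulty. For the next theorem only, let $x=\eta(Y-b_t)$, where $b_t\in[0,1]$ is any function of the past, for example $J(\pi_t)$.

**Theorem 3 (Arbitrary baselines).** Consider the Bernoulli bandit with means $(0.51,\,0.5,\,0.25)$, with $Y$ the sampled reward and $E=\infty$. There are absolute constants $c,C,\delta>0$ such that, if $\pi_0(2)>1-\delta$ and $\theta_0(1)-\theta_0(3)\le1$, then for all $\eta\le1/4$, all baselines and all $T$,

$$\mathbb P\Bigl(\max_{t\le T}J(\pi_t)\ge0.5\Bigr)\le C\eta^{-1}e^{-c/\eta}\ln(2+T).$$

Reaching even the value of the second-best arm thus takes $\exp(\exp(\Omega(1/\eta)))$ iterations.

## 6 Evaluation Rollout Sensitivity

Close enough to a vertex, a finite budget can no longer tell the candidates apart. This is what restores convergence.

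**Theorem 4 (Every finite budget succeeds).** For every finite $E\ge1$, every $\eta>0$ and every $\theta_0$, we have $\pi_t\to\pi^*$ almost surely.

A larger budget forces the policy closer to the vertex before the check loses its effect. Call $\mu$ *noisy* if the return of a rollout under $\mu$ has positive variance.

**Theorem 5 (Escape time).** Let $\mu$ be a trap, $\delta$ small enough, and $\theta_0\in U_\delta(\mu)$.

1. There is a constant $C$ such that, for all $E$ and $T$,
$$\mathbb P\Bigl(\max_{t\le T}J(\pi_t)>J(\mu)\Bigr)\le \frac{CT}{\sqrt E}.$$
The same $\delta$ and $C$ work for every smaller step size.
2. If $\mu$ is noisy, there is $c_0>0$ with the following property. For every $\epsilon>0$ there is $C_\epsilon$ such that, for all large $E$,
$$\mathbb P\Bigl(\max_{t\le C_\epsilon\sqrt E}J(\pi_t)\ge J(\mu)+c_0\Bigr)\ge1-\epsilon.$$

Improving on a noisy trap therefore takes $\Theta(\sqrt E)$ iterations and $\Theta(E^{3/2})$ evaluation rollouts, in probability.

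**Remark 2.** Theorem 1 of Ahmed et al. (2025) asserts an $O(T^{-1/4})$ optimality gap for a policy class that includes softmax. Its proof asks only that the evaluation error be $O(T^{-1/4})$. Taking that error to be $1/T$ gives $E\asymp T^2\ln T$, and Theorem 5(1) then leaves a constant gap with probability tending to one. The step that fails is the passage from a small gradient to near-optimality. We do not refute the assertion when the error is exactly of order $T^{-1/4}$, but a proof of that case would have to use the *inaccuracy* of the check.

## 7 Conclusion and Open Challenges

For softmax REINFORCE, reward profiling escapes its traps only by misjudging updates. With small steps, the limits $t\to\infty$ and $E\to\infty$ need not commute, and the escape time grows like $\sqrt E$.

This provides a mechanism consistent with the slowdown that Ahmed et al. observed at large $E$. We ran no experiments and do not claim that it is the cause in their deep actor-critic agents. Ties, function approximation, and the total time to optimality across successive traps remain open.

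# Appendix

**Organization.** Sections A.1–A.3 develop the tools. Sections A.4–A.8 prove Theorems 1–5 in order.

Positive constants $c,C$ may change between lines. Unless stated otherwise, they may depend on the MDP and $\eta$, but not on $E$ or $\delta$. We write $W=W_\delta(\mu)$, $U=U_\delta(\mu)$ and $\theta_b=\theta(s,b)$. The *drift* of a process $X$ is $\mathbb E_t\Delta X$, its conditional expected increment. Let $A_{\min}$ be the least $|A^\mu(s,b)|$ over alternatives, and let $x_0=\eta Q_{\min}/2$. Since $Y\in[0,B]$ is unbiased,

$$\mathbb P\bigl(Y\ge Q^\pi(s,a)-\epsilon\bigr)\ge\epsilon/B\quad(0<\epsilon\le Q_{\min}),\qquad\text{so}\quad\mathbb P(x\ge x_0)\ge c.\tag{3}$$

## A.1 One-Step Gains (Proofs of Lemmas 1 and 2)

An $a$-update gives $\pi'_b\propto\pi_b\exp\bigl(x(\mathbf 1_{b=a}-\pi_b)\bigr)$. In particular, it changes each $\ln\pi_b$ by at most $2|x|$.

On $W$, the normalizer is $e^{-x}(1+O(|x|u))$ if $a\ne j$, and $1+xu+O(|x|u^2)$ if $a=j$. Hence, for $b\ne j$,

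$$\frac{\pi_b'}{\pi_b}=\begin{cases}e^{x+x\mathbf 1_{b=a}}+O(|x|u),&a\ne j,\\1-xu(1+q_b)+O(|x|u^2),&a=j.\end{cases}\tag{4}$$

Substitute this into $D=\sum_{b\ne j}(\pi'_b-\pi_b)\bigl(Q^\pi(s,b)-Q^\pi(s,j)\bigr)$. The last factor is $A_b+O(\delta)$, which gives Lemma 1.

For Lemma 2, let $Z\le e^x$ be the normalizer. Since $\sum_bg_b=0$,

$$ZD=g_a\bigl(e^{x(1-\pi_a)}-1\bigr)-\sum_{b\ne a}g_b\bigl(1-e^{-x\pi_b}\bigr)\ge xg_a\Bigl(1-\pi_a-\sum_{b\ne a:\,g_b>0}\pi_b\Bigr).$$

If $g_a>0$, the last bracket equals $\sum_{g_b\le0}\pi_b\ge\sum_{g_b\le0}|g_b|/B\ge g_a/B$. If $g_a=0$, then $D=0$. ∎

## A.2 Drift and Acceptance Estimates

Say that an adapted process $X$ *falls at rate* $w_t\ge0$ if

$$|\Delta X_t|\le C,\qquad\mathbb E_t\Delta X_t\le-cw_t,\qquad\mathbb E_t(\Delta X_t)^2\le Cw_t.$$

The next lemma is the standard exponential drift argument (cf. Hajek 1982).

**Lemma 3 (Drift).** Suppose $X$ falls at rate $w$ for $\sigma\le t<\tau$, where $\sigma,\tau$ are stopping times. Let $\lambda=\min\{1/C,\,c/(2C)\}$. Given the history at $\sigma$, with probability at least $1-e^{-\lambda L}$,

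$$X_t\le X_\sigma+L-\frac c2\sum_{k=\sigma}^{t-1}w_k\qquad\text{for all }\sigma\le t\le\tau.$$

In particular, this holds almost surely with some finite random $L$.

*Proof.* Since $e^y\le1+y+y^2$ for $|y|\le1$, the stopped process $\exp\bigl(\lambda(X_t+\frac c2\sum_{k<t} w_k)\bigr)$ is a supermartingale. Apply Ville's inequality. ∎

**Logit drift.** Let $\alpha$ be the acceptance probability of a given proposal, and let $m_b=\mathbb E_t[x\alpha\mid s,b]$. The logits at $s$ have constant sum, and

$$\mathbb E_t\Delta\theta_b=d^\pi(s)\,\pi_b\sum_{b'}\pi_{b'}(m_b-m_{b'}),\qquad\mathbb E_t|\Delta\theta_b|\le C\pi_b(1-\pi_b).\tag{5}$$

On $W$, the sum in (5) equals $m_b-m_j+O(\delta)$. Increments are bounded, so (5) also supplies the second moments needed in Lemma 3.

**The clock.** Define the *clock* of $s$ as $\Lambda_t=\sum_{k<t}u_k$. By (4), updates of alternatives increase $u$, while a $j$-update increases $1/u$ by between $x/2$ and $C$. Therefore, while the run stays in $W$,

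$$1/u_t\le1/u_0+Ct.\tag{6}$$

If the run stays in $W$ forever, the clock diverges.

**Acceptance.** Since $\mathbb E|\hat J-J|\le C/\sqrt E$, Markov's inequality and Lemma 1 give, for small $\delta$,

$$a\ne j,\ \ \Phi(a,x,q)\le-c\quad\Longrightarrow\quad x\alpha\le\frac C{u\sqrt E}.\tag{7}$$

Suppose $\mu$ is noisy. Near $\mu$, rollout returns have bounded third moments and variance bounded below. By the Berry–Esseen theorem, $\alpha=\Psi(h\sqrt ED)+O(E^{-1/2})$, where $\Psi$ is the standard normal distribution function and $h\in[c,C]$. Thus, uniformly on $W$ as $E\to\infty$,

$$D>0\Rightarrow\alpha\ge\tfrac12-o(1),\qquad D<0\Rightarrow\alpha\le\tfrac12+o(1),\qquad\sqrt E|D|\le L\Rightarrow\alpha\ge c(L).\tag{8}$$

The first two implications also hold for $E=\infty$, whether or not $\mu$ is noisy.

## A.3 An Escape Lemma

Fix a state $s$ that has a better action. Let $g=\max_{a\ne j}q_aA_a$ and $F(q)=M(q)+g$. The better actions have total $q$-mass at most $Kg/A_{\min}$, so $F\le(2K+1)g-A_{\min}$. Set

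$$g_*=\frac{A_{\min}}{4K+2},\qquad\xi=\min\Bigl\{\frac{A_{\min}}2,\frac{x_0g_*}4\Bigr\}.$$

Then $F\ge-\xi$ implies $g\ge g_*$. Given constants $\beta,L_0>0$, call $s$ *ripe* if one of the following holds:

- **(R1)** $F(q)\ge-\xi$;
- **(R2)** $u\sqrt E\le L_0$ and $q_a\ge\beta$ for some better $a$.

**Lemma 4 (Escape).** Let $\delta$ be small and $\theta\in W$. Let $E=\infty$, or let $\mu$ be noisy and $E$ be large (in terms of $\kappa$ and $\epsilon$ below).

(a) An accepted update of $a\ne j$ with $\Phi(a,x,q)\ge-\xi/2$ results in (R1).

(b) For each $\kappa>0$ there are $p,H>0$, independent of $E$, with the following property. If $s$ is ripe, then with probability at least $p$, before the clock advances by $H$, the run leaves $W$ or reaches $q_a\ge1-\kappa$ for a better $a$.

(c) For each $\epsilon>0$ there are $\kappa,C_\epsilon>0$, independent of $E$, with the following property. If $q_a\ge1-\kappa$ for a better $a$, then with probability at least $1-\epsilon$ the run leaves $W$ within $C_\epsilon/u$ steps, and $M(q)\ge A_{\min}/2$ up to and including the exit.

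*Proof.* (a) By (4), $q'_b=q_be^{x\mathbf 1_{b=a}}/Z+O(\delta)$, where $Z=1+(e^x-1)q_a\ge1$. For either sign of $A_a$,

$$F(q')\ge M(q')+(q'_aA_a)_+\ge\Phi(a,x,q)/Z-O(\delta).\tag{9}$$

(b) Let $a$ attain $g$ in case (R1), or be the action in (R2). In both cases $q_a$ is bounded below.

Fix a small constant $h$. A *round* ends when an alternative is drawn at $s$, the clock advances by $h$, or the run exits. Call it *good* if it ends with an exit or with an accepted $a$-update having $x\ge x_0$.

Before a round ends, only $j$-updates affect $s$, and they change each $q_b$ by a factor $e^{O(h+\delta)}$. A good round without exit therefore multiplies $q_a/(1-q_a)$ by at least $e^{x_0/2}$. So a bounded number $n=n(\kappa)$ of good rounds suffices, and they use clock at most $n(h+\delta)$.

Each step draws an alternative at $s$ with probability at least $cu$. Hence a round ends with such a draw or an exit with probability at least $1-e^{-ch}$. By (3), the draw is $a$ with $x\ge x_0$ with probability bounded below. It remains to bound $\alpha$ below.

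In case (R2), $u\sqrt E\le L_0e^{2\eta Bn}$ during these rounds. Since $|D|\le Cu$, the third part of (8) applies.

In case (R1), suppose that $M+q_aA_a\ge-\xi$ and $q_aA_a\ge g_*$ at the start of a round, as is true for the first. At the draw,

$$\Phi\ge-\xi+x_0g_*-O(h+\delta)\ge\xi.$$

Thus $D>0$ and $\alpha\ge1/3$. By (9) and the growth of $q_a$, both inequalities hold again after a good round.

(c) Choose a small constant $\kappa_0$. While $q_a\ge1-\kappa_0$, we have $M\ge A_{\min}/2$. Also, for $x>0$, $a$-updates have $D>0$ and $j$-updates have $D<0$. By (8),

$$m_a-m_j\ge\eta A_a/2-O(\delta)-o(1)\ge c.$$

So $\theta_a$ has drift at least $cu$. Every other alternative has drift $O(\kappa_0u)$, and hence $\theta_j$ has negative drift. It follows that $\theta_b-\theta_a$ falls at rate $u$ for every $b\ne a$, including $b=j$.

Restart time at zero. Apply Lemma 3 to these differences until the exit or until $q_a<1-\kappa_0$, with $L$ chosen to make the total failure probability at most $\epsilon$. With $\kappa=\kappa_0e^{-L}/2$, the resulting bounds rule out $q_a<1-\kappa_0$. They also give $u_t\ge c(L)\,u_0e^{c\Lambda_t}$. Consequently

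$$e^{-c\Lambda_t}-e^{-c\Lambda_{t+1}}\ge c'(L)\,u_0$$

at every step before the exit. There can be at most $1/(c'(L)u_0)$ such steps. ∎

## A.4 Proof of Theorem 1

**Part 2.** For a trap, $\sum_bA_b<0$ at every state. Moreover, $\Gamma_\mu(s,a,x)\le-c$ for every alternative $a$ and every step $x$ that can occur near $\mu$. On $U$, $q$ is within $O(\delta)$ of uniform, so both brackets in Lemma 1 are at most $-c$. Thus every nonzero update of an alternative is rejected, and every $j$-update is accepted.

A $j$-update lowers $u$. For alternatives with $\theta_b\ge\theta_{b'}$, it lowers their difference by

$$x(\pi_b-\pi_{b'})\in[0,\ xu(\theta_b-\theta_{b'})].\tag{10}$$

So $U$ is invariant once $\eta B\delta\le1$. By (4), $\mathbb E_t\Delta u\le-cu^2$, and hence $u\to0$ at every state.

**Part 1, convergence.** By (1), applied to every starting state, $V^{\pi_t}$ increases coordinatewise to a limit $V^\infty$. Let $\bar g_t=\max_{s,a}\pi_t(a|s)A^{\pi_t}(s,a)$. The maximizing pair is drawn with probability at least $c\bar g_t$. Lemma 2 and (3) give $\mathbb E_t\Delta J\ge c\bar g_t^3$, so $\bar g_t\to0$ almost surely.

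Every limit point of $\pi_t$ therefore has value $V^\infty$ and is supported on actions of zero advantage with respect to $V^\infty$. A deterministic policy $\mu$ that selects such actions has $V^\mu=V^\infty$. By Assumption 1, its actions are the only ones with zero advantage. Hence $\pi_t\to\mu$.

**Part 1, the inequality.** Fix $\mu$ and a better pair $(s,a)$, and work on the event $\pi_t\to\mu$. By Lemma 4(b,c), whenever (R1) holds in $W$, a later exit has conditional probability bounded below. By Lévy's zero–one law, (R1) holds only finitely often.

An accepted nonzero update of an alternative has $\Phi\ge-O(\delta)$, so it results in (R1) by Lemma 4(a). Hence only finitely many such updates occur at $s$.

Eventually, then, only $j$-updates change $\theta(s,\cdot)$. Since $u\to0$, (4) forces $\sum xu=\infty$ over these updates. By (10), each of them reduces the range $\omega$ of the alternatives' logits by at least $xu(1-e^{-\omega})/K$. So $q$ tends to the uniform distribution.

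Suppose that $\Gamma_\mu(s,a,\eta Q^\mu(s,a))>0$. By Lemma 1 and (3), at every late step a nonzero $a$-update is accepted with conditional probability at least a constant times $u_t$. These probabilities have infinite sum by (6). The conditional Borel–Cantelli lemma gives infinitely many such updates, a contradiction. ∎

## A.5 Proof of Theorem 2

**Construction.** Let $\gamma=1/2$ and $K=\lceil70/\epsilon^2\rceil$. States $s_0,s_1$ have $K$ actions each, with $\rho(s_0)=1-1/K$ and $\rho(s_1)=1/K$.

- At $s_1$, action 1 pays $1$, and the others pay distinct amounts in $(0,1/K)$.
- At $s_0$, action 1 pays $0$ and leads to $s_1$. Action 2 pays $4\epsilon$, and the others pay distinct amounts in $[\epsilon-\epsilon/K,\epsilon]$.

Every pair except $(s_0,1)$ leads to a terminal state with zero reward. Assumption 1 holds, $J(\pi^*)\ge1/2$, and $x\le1$.

**Which updates are accepted at $s_0$.** Call the policy *symmetric* if all actions $b\ne2$ at $s_0$ have the same probability $p\le1/K$. A symmetric policy has $J\le4\epsilon+p/2+1/K\le5\epsilon$. It also has $A^\pi(s_0,2)=pS$, where

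$$S=\sum_b\bigl(Q^\pi(s_0,2)-Q^\pi(s_0,b)\bigr)\ge3\epsilon(K-2)-\tfrac12>16.$$

A 2-update is therefore accepted, and it preserves symmetry. For $a\ne2$, direct substitution shows that $D$ has the sign of

$$(e^x-1)A^\pi(s_0,a)-\bigl(1-e^{-x(\pi_2-p)}\bigr)\pi_2S.\tag{11}$$

Let $v=\pi(1|s_1)$. For $x>0$, expression (11) is negative in each of two cases.

- *If $v<2/K$*, then $V^\pi(s_1)\le3/K$, so $Q^\pi(s_0,a)\le\epsilon$ for all $a\ne2$. Also $V^\pi(s_0)\ge\frac1K\sum_bQ^\pi(s_0,b)>\epsilon$. Hence $A^\pi(s_0,a)<0$.
- *If $\pi_2\ge1/2$*, then $A^\pi(s_0,a)\le1/2$ and $\pi_2-p\ge1/4$. So (11) is at most $x-xS/16<0$.

Let $\sigma$ be the first time that $\pi_2\ge1/2$ or $v\ge2/K$. If $\pi_2\ge1/2$ at time $\sigma$, the policy stays symmetric forever.

**The race.** Before $\sigma$, we have $d^\pi(s_0)\ge1/4$ and $d^\pi(s_1)\le1/K$. A 2-update has $x=4\epsilon\eta$ and multiplies the odds $(1-\pi_2)/\pi_2$ by at most $e^{-x/2}\le1-\epsilon\eta$. These odds start at $K-1$ and have drift at most $-\epsilon\eta/8$. So $\mathbb E\sigma\le8K/(\epsilon\eta)$.

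Meanwhile, $\mathbb E_t|\Delta\ln v|\le2\eta V^\pi(s_1)/K\le6\eta/K^2$. By Markov's inequality, $v$ doubles by time $\sigma$ with probability at most $48/(\epsilon K\ln2)\le\epsilon$. ∎

## A.6 Proof of Theorem 3 (Baseline Case)

Constants in this section are absolute. Let $j=2$ and $z=\theta(1)-\theta(3)$, and let $\tau$ be the first time that $z>2$.

When $z\le2$, we have $q_3\ge0.119$. Then $M$ and the leading terms of both brackets in Lemma 1 are at most $0.01(1+e^{1/4})-0.119/4<-0.006$. Hence $J<0.5$. For small $\delta$, updates of arms 1 and 3 are accepted exactly when $x\le0$, and updates of arm 2 exactly when $x\ge0$. By (4), no accepted update increases $u$, so the run stays in $W$ until $\tau$.

The accepted nonzero steps are $x=-\eta b_t$, when arm 1 or 3 pays zero, and $x=\eta(1-b_t)$, when arm 2 pays one. Thus, before $\tau$,

$$\mathbb E_t\Delta z=\eta u\Bigl[b_t(0.75q_3-0.49q_1)-\tfrac12(1-b_t)(q_1-q_3)+O(\delta)\Bigr].$$

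For $z\ge1$ we have $q_1\ge0.73$, so this drift is at most $-0.1\eta u$. Also $|\Delta z|\le2\eta$ and $\mathbb E_t|\Delta z|\le C\eta u$.

For a small constant $\lambda$, the process $e^{\lambda z/\eta}$ therefore has nonpositive drift when $1\le z\le2$. Its drift is at most $Cue^{\lambda/\eta}$ when $z<1$. Optional stopping gives

$$\mathbb P(\tau\le T)\le e^{-\lambda/\eta}\bigl(1+C\,\mathbb E\Lambda_{T\wedge\tau}\bigr).$$

The same list of accepted steps, with (4), gives $\mathbb E_t\Delta\ln u\le-c\eta u$ and $\mathbb E_t\Delta(1/u)\le C\eta$. By Jensen's inequality,

$$c\eta\,\mathbb E\Lambda_{T\wedge\tau}\le\mathbb E\ln(u_0/u_{T\wedge\tau})\le\ln(1+CT).$$

The last two displays prove the theorem. ∎

## A.7 Proof of Theorem 4

In this section, constants may depend on $E$.

**Step 1: steering.** Choose $\ell$ so that $E$ rollouts have total length at most $\ell$ with probability at least $3/4$. On such batches, the likelihood ratio of $\pi'$ to $\pi$ is at least $e^{-2\eta B\ell}$. Two independent batches from $\pi$ pass the test with probability at least $1/2$. Hence every proposal has $\alpha\ge e^{-2\eta B\ell}/4$.

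An accepted $a$-update raises the log-odds of $a$ by at least $x(1-\pi_a)$. Suppose $\pi(\mu(s)|s)\ge c_1>0$ for all $s$. By (3), for any $\delta'>0$, the run then enters $W_{\delta'}(\mu)$ within a bounded number of steps with probability at least some $p(c_1,\delta')>0$.

**Step 2: drift near a vertex.** On $W$, the $2E$ rollouts are within total variation $O(\delta)$ of rollouts from $\mu$. So $\alpha=\alpha_\mu+O(\delta)$, where $\alpha_\mu\ge1/2$ does not depend on the proposal. By (5),

$$\mathbb E_t\Delta\theta_b=\eta\alpha_\mu d^\pi(s)\,\pi_b\bigl(A_b+O(\delta)\bigr),\qquad b\ne j.\tag{12}$$

Choose $\beta\le1/(2K)$ so that $M\le-A_{\min}/2$ whenever all better actions have $q_a<\beta$. Fix $\delta$ small enough for all deterministic $\mu$.

**Step 3: exits favor a better action.** Start in $W_{\delta'}(\mu)$, and let $\tau$ be the exit time from $W$. Let $\sigma_s$ be the first time that some better action $a_s$ at $s$ has $q_{a_s}\ge\beta$. By (12) and the constant logit sum, for every worse $b$:

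- $\theta_b-\theta_j$ falls at rate $u$ before $\sigma_s\wedge\tau$;
- $\theta_b-\theta_{a_s}$ falls at rate $\pi_b+\pi_{a_s}$ between $\sigma_s$ and $\tau$.

Choose $L$ so that all the corresponding bounds of Lemma 3 hold on an event $G$ of probability at least $1/2$. Set $\delta'=\delta e^{-L}/8$.

Suppose $G$ occurs and $\tau<\infty$. At a state with $\sigma_s>\tau$, worse actions carry at least half of $q$, so $u_\tau\le4e^L\delta'<\delta$. The state responsible for the exit therefore has $\sigma_s\le\tau$. There, $q_b\le e^Lq_{a_s}/\beta$ for every worse $b$. So at time $\tau$ some better action has probability at least $c_1=\delta\beta e^{-L}/K$. All other states still have $u<\delta$.

If $\mu=\pi^*$, there are no better actions. Then $G$ implies $\tau=\infty$, and Lemma 3 with (6) gives $\pi_t\to\pi^*$.

**Step 4: suboptimal vertices are left.** Let $\mu\ne\pi^*$, take a state with a better action, and suppose $\tau=\infty$. By (12) and Lemma 3, almost surely the worse logits are bounded above, and every better $a$ satisfies $\theta_a(t)\ge c\sum_{k<t}\pi_a(k)-L'$ for a finite random $L'$.

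Each worse probability is thus at most a fixed random multiple of each better one. Since the clock diverges, $\sum_k\pi_a(k)=\infty$ for some better $a$. Hence $\theta_a\to\infty$, and the $q$-mass of the worse actions tends to zero.

From some time on, therefore, $M\ge A_{\min}/2$ and $\theta_j$ falls at rate $u$. Apply Lemma 3 from each deterministic time until this condition fails or the run exits. It shows that $\theta_j$ is bounded above. Thus $\pi_a/\pi_j\to\infty$, contradicting $\tau=\infty$.

**Step 5: policy iteration.** From any parameter, Step 1 steers to the deterministic policy that takes the most likely actions. From $W_{\delta'}(\mu)$ with $\mu\ne\pi^*$, Steps 3, 4 and 1 reach $W_{\delta'}(\mu')$ with probability bounded below, where $\mu'$ switches one state to a better action. By (1), $J(\mu')>J(\mu)$.

There are finitely many deterministic policies. So, given any history, the event $\pi_t\to\pi^*$ has probability at least a fixed positive constant. By Lévy's zero–one law, it has probability one. ∎

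## A.8 Proof of Theorem 5

**Part 1.** On $U$ we have $M<0$ at every state, so $J(\pi)<J(\mu)$ by (1). As in A.4, $j$-updates increase neither $u$ nor the range of the alternatives' logits. An update of an alternative increases $\ln u$ and that range by at most $2x$. So there is $\ell=\ell(\theta_0,\delta)\in(0,1]$ such that leaving $U$ requires accepted updates of alternatives with $\sum x\ge\ell$.

An alternative at $s$ is drawn with probability at most $u$. By (7), this sum has drift at most $C/\sqrt E$ while the run is in $U$. Markov's inequality proves the bound. The argument uses only an upper bound on $x$, so it holds uniformly over smaller step sizes.

**Part 2.** Call a state *$L$-regular* if $u\sqrt E\le L$ and $\min_bq_b\ge1/L$. By (5), the expected total variation of its logits over clock $H$ is at most $C(H+1)$. This gives:

> (∗) For all $L,H,\epsilon$ there is $L'$, independent of $E$, such that an $L$-regular state stays $L'$-regular over clock $H$ with probability at least $1-\epsilon$.

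**Step 1: reaching depth $E^{-1/2}$.** Let $t_0=\lfloor\epsilon\sqrt E\rfloor$. By the proof of Part 1, with probability $1-O(\epsilon)$ the run stays in $U$ until $t_0$, and the accepted updates of alternatives have $\sum x\le1$. Together these updates reduce $1/u$ by at most a factor $e^2$.

By (3) and (8), each step in $U$ has probability at least $c$ of being an accepted $j$-update at $s$ with $x\ge x_0$. Such an update adds at least $x_0/2$ to $1/u$. By Azuma's inequality, $1/u_{t_0}\ge ct_0$ with probability $1-O(\epsilon)-o(1)$. So at time $t_0$ every state is $L_1$-regular, for some $L_1$ independent of $E$.

**Step 2: ripeness recurs.** Fix a state with a better action. We claim that $\beta$ and $L_0$ can be chosen so that the following holds. For all $L,\epsilon$ there is $H$ such that an $L$-regular state becomes ripe, or the run leaves $W$, within clock $H$ with probability at least $1-\epsilon$.

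While the state is not ripe, $M\le F<-\xi$. So the worse actions have $q$-mass at least $\xi/B$, and their nonzero updates have $D<0$. Since $\sum_bq_b(1+q_b)A_b\le F$, nonzero $j$-updates have $D>0$. By (8), $m_b-m_j\le-c$ for every worse $b$.

Let $X=\lambda^{-1}\ln\sum_{b\text{ worse}}e^{\lambda\theta_b}$, with normalized weights $w_b\propto e^{\lambda\theta_b}$. For small $\lambda$,

$$\Delta X\le\sum_bw_b\bigl(\Delta\theta_b+\lambda(\Delta\theta_b)^2\bigr),\qquad\text{so}\qquad\mathbb E_t\Delta X\le-c\sum_bw_b\pi_b\le-c_2u.$$

The last inequality uses the most likely worse action, which has $w_b\ge1/K$ and $q_b\ge\xi/(BK)$. The constant $c_2$ does not depend on $\beta$ or $L_0$. Also $|\Delta X|\le\max_b|\Delta\theta_b|$.

Define $\tilde\theta_j$ by deleting from $\theta_j$ the increments caused by updates of alternatives with $\Phi\ge-\xi/2$. By Lemma 4(a), $\tilde\theta_j=\theta_j$ before the first ripe time. Its drift is $d^\pi(s)\,\pi_j\sum_{b\ne j}\pi_b(m_j-\tilde m_b)$, where by (7)

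$$\tilde m_b\le\min\bigl\{m_b,\ C/(u\sqrt E)\bigr\}.$$

Worse actions contribute nonnegative terms. Since (R2) fails, either every better action has $q_a<\beta$, or $u\sqrt E>L_0$. So the drift of $\tilde\theta_j$ is at least $-C(\beta+1/L_0)u$.

Fix $\beta<1/K$ small and $L_0$ large compared with $c_2$. Then $X-\tilde\theta_j$ falls at rate $u$. Before ripeness, $u$ is within constant factors of $e^{X-\theta_j}$. By Lemma 3, there is $H_1=H_1(L,\epsilon)$ such that, with probability at least $1-\epsilon/3$, we have $u\sqrt E\le L_0$ from clock $H_1$ until ripeness or exit.

During this second period, every better action has $q_a<\beta$. Fix one. Its logit has drift $O(\beta u)$, so $X-\theta_a$ falls at rate $u$. But $X-\theta_a\ge0$, because the most likely alternative is a worse one. By (∗), its value at clock $H_1$ is bounded independently of $E$ with probability at least $1-\epsilon/3$. Lemma 3 now bounds the clock length of the second period with probability at least $1-\epsilon/3$. This proves the claim.

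**Step 3: repeated attempts.** Take $\kappa$ from Lemma 4(c) and $p$ from Lemma 4(b), and choose $k$ with $(1-p)^k\le\epsilon$. Alternate Step 2 and Lemma 4(b) up to $k$ times. Between attempts, use (∗) to retain regularity with a larger constant. Allow failure probability $\epsilon/k$ in each use of Step 2 and of (∗).

The success probability $p$ does not depend on the regularity constant. So there is $H_\epsilon$, independent of $E$, such that with probability $1-O(\epsilon)$, within clock $H_\epsilon$ after $t_0$, the run exits or reaches $q_a\ge1-\kappa$ for a better $a$. By (∗), $u\le C_\epsilon/\sqrt E$ up to that time.

By (6), the clock accumulated between $t_0$ and $t$ is at least $c\ln(t/t_0)$ for large $E$. So that time is at most $C_\epsilon\sqrt E$, and at that time $1/u\le C_\epsilon\sqrt E$. Lemma 4(c) then gives an exit by time $C'_\epsilon\sqrt E$, with $M\ge A_{\min}/2$ maintained at this state.

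**Step 4: the exit is an improvement.** Apply Step 3 to every state that has a better action. There is at least one, since $\mu$ is suboptimal. At any other state, Lemma 1, (5) and (8) show that each $\theta_b-\theta_j$ falls at rate $u$. There, with probability at least $1-\epsilon$, we have $u\le C_\epsilon/\sqrt E$ from $t_0$ until the exit.

By a union bound, with probability $1-O(\epsilon)-o(1)$, every state has either $u\le C_\epsilon/\sqrt E$ or $M\ge A_{\min}/2$ at the exit. The state responsible for the exit has $u\ge\delta$, so for large $E$ it is of the second kind. By (1),

$$J(\pi)-J(\mu)=\frac1{1-\gamma}\sum_sd^\pi(s)\,u_sM_s\ \ge\ \frac{\delta A_{\min}}2\min_s\rho(s)-\frac{C_\epsilon}{\sqrt E}.$$

Take $c_0=\delta A_{\min}\min_s\rho(s)/4$ and rescale $\epsilon$. ∎
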